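# Optimal importance sampling for overdamped Langevin dynamics in the thermodynamic limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance of time averages along an overdamped Langevin trajectory can be reduced by simulating the dynamics in a modified potential and reweighting. In low dimension, the best modification may gain several orders of magnitude. We ask what remains of this gain for an extensive observable of a large system, when arbitrary many-body biasing potentials are allowed. We bound the largest possible variance reduction by the Hessian of the solution to a Poisson equation, with no dependence on the dimension. For lattice and mean-field systems satisfying a uniform Poincaré inequality, it follows that the relative gain vanishes in the thermodynamic limit. For $N$ independent particles in a double well with barrier $E_*$, at inverse temperature $\beta$, the gain disappears at $N\approx e^{2\beta E_*}$. Below this threshold, the optimal correlation time is an explicit multiple of $\sqrt N$, governed by the width of the barrier. Finally, for Curie–Weiss models, the optimal relative variance reduction tends to $0$ above the critical temperature, to $1$ below it, and to a universal constant, about $6.3\%$, at the critical point.

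## 1 Introduction

### 1.1 Context

A basic task in statistical physics is to compute the average $I=\mu(f)$ of an observable under a Gibbs measure $\mu\propto e^{-V}$. We work on $\mathbb T^n$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$. Unless stated otherwise, potentials and observables are smooth and $f$ is not constant. Given a biasing potential $U$, the dynamics

$$dX_t=-\nabla (V+U)(X_t)\,dt+\sqrt2\,dW_t$$

is ergodic for $\mu_U\propto e^{-V-U}$, and $I$ is estimated by

$$\mu_U^T(f)=\frac{\int_0^T (fe^U)(X_t)\,dt}{\int_0^T e^{U(X_t)}\,dt}.$$

Let $\sigma_f^2[U]$ be the variance in the central limit theorem for this estimator, and let $\sigma_f^*=\inf_U\sigma_f^2[U]$. We measure performance by the optimal variance ratio and the effective correlation times

$$r=\frac{\sigma_f^*}{\sigma_f^2[0]},\qquad \tau[U]=\frac{\sigma_f^2[U]}{2\operatorname{Var}_\mu f},\qquad \tau^*=\inf_U\tau[U].$$

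The minimization of $\sigma_f^2[U]$ was studied by Chak, Lelièvre, Stoltz and Vaes [7], who solve it explicitly in dimension one and numerically in dimension two. For $V=5\cos 2x$ and $f=\sin x$, they find $r\approx0.00105$. For $V=0$, their Tables 3 and 4 report the same value $r\approx0.811$ for $f=\sin x_1$ and for $f=\sin x_1+\sin x_2$. This coincidence suggests the question addressed here: *does the benefit of optimal biasing persist when the number of degrees of freedom tends to infinity?*

Importance weights are known to degenerate in high dimension when the bias is extensive [1, 6, 9]. This does not answer the question, because the bias is ours to choose. Indeed, for independent samples the optimal ratio is $\mu(|f-I|)^2/\operatorname{Var}_\mu f$, see [7, Section 2]. For a sum of independent identically distributed terms it tends to $2/\pi$, so a fixed gain survives.

Several other works are related. The scaling of flat-histogram and optimized ensembles with the system size was investigated numerically in [10, 17], for biases that depend only on the energy. Biasing is equivalent to a time change [4], and is thereby connected with the optimization of diffusion coefficients [14]. For log-concave measures, E. Milman [16] proved that Lipschitz functions determine the Poincaré constant up to a universal factor. In the present language, this limits the improvement of the worst-case correlation time by a constant. To our knowledge, the limit of $r$ for a given observable has not been considered.

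### 1.2 Our contributions

- We prove a dimension-free bound on $\sigma_f^2[0]-\sigma_f^*$ (Theorem 3). It gives $1-r\asymp 1/N$ for $N$ independent particles. For interacting systems with a uniform Poincaré inequality it gives $r\to1$, at rate $1/n$ up to logarithms when the interaction has finite range (Theorem 6). No convexity is assumed.

- For independent particles in a double well, we locate the number of particles at which biasing becomes useless, and obtain the exact asymptotics of $\tau^*$ below this threshold (Theorem 9). For deep wells, one-body biases cannot do better than $\tau\asymp N/\log N$, whereas $\tau^*\asymp\sqrt N$. For one-dimensional particles, we give an explicit bias of the optimal order.

- For Curie–Weiss models, we compute the limit of $r$ at every temperature (Theorem 13). The critical value does not depend on the model.

**Plan of the paper.** Section 2 recalls two variational formulas. Sections 3, 4 and 5 treat the three items above in turn, and Section 6 lists open questions. Three technical estimates are proved in Appendix A.

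## 2 Background: variational formulas for the asymptotic variance

We write $|x-y|$ for the distance on a torus and $W_2$ for the quadratic Wasserstein distance. Expectations, variances, covariances and the $L^2$ norm $\|\cdot\|$ refer to $\mu$ by default. We denote by $R$ the largest constant such that $R\operatorname{Var}u\le\|\nabla u\|^2$ for all $u$, and set

$$H(\psi)=\sup_x\|\nabla^2\psi(x)\|_{\rm op}.$$

Let $Z$ and $Z[U]$ be the normalization constants of $\mu$ and $\mu_U$. Let $\phi_U$ be the solution with $\mu_U$-mean zero to $-\mathcal L_U\phi_U=(f-I)e^U$, where $\mathcal L_U=\Delta-\nabla(V+U)\cdot\nabla$. By [7, Lemma 11],

$$\sigma_f^2[U]=2\,(Z[U]/Z)^2\int|\nabla\phi_U|^2d\mu_U .$$

Integration by parts gives $\operatorname{Cov}(f,u)=(Z[U]/Z)\int\nabla\phi_U\cdot\nabla u\,d\mu_U$. Hence

$$\frac12\sigma_f^2[U]=\max_u\Big\{2\operatorname{Cov}(f,u)-\int|\nabla u|^2d\mu_U\Big\}=\max_u\frac{\operatorname{Cov}(f,u)^2}{\int|\nabla u|^2d\mu_U},\tag{1}$$

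where $u$ ranges over nonconstant Lipschitz functions. Writing $\phi$ for the solution when $U=0$, we have

$$\operatorname{Cov}(f,u)=\mathbb E[\nabla\phi\cdot\nabla u],\qquad\sigma_f^2[0]=2\|\nabla\phi\|^2.\tag{2}$$

For bounded measurable $f$, define the seminorm

$$\mathcal W(f)=\max_{|\nabla u|\le1}\operatorname{Cov}(f,u)=\min_\gamma\int|x-y|\,\gamma(dx,dy),\tag{3}$$

where $\gamma$ ranges over the couplings of $(f-I)_+\mu$ and $(f-I)_-\mu$. The second equality is Kantorovich–Rubinstein duality. The next lemma is a form of the known equivalence between mass optimization and optimal transport, see Bouchitté and Buttazzo [5]. We include a proof for completeness.

**Lemma 1.** *We have $\sigma_f^*=2\mathcal W(f)^2$.*

*Proof.* The inequality $\sigma_f^2[U]\ge2\mathcal W(f)^2$ follows from (1). Conversely, let $\eta$ be the density of $(f-I)\mu$. Superposing shortest segments according to an optimal coupling gives a vector measure $j$, of mass at most $\mathcal W(f)$, with $-\nabla\cdot j=\eta$. For a mollifier $\varrho_\varepsilon$, the smooth field

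$$J=j*\varrho_\varepsilon+\nabla(-\Delta)^{-1}(\eta-\eta*\varrho_\varepsilon)$$

satisfies $-\nabla\cdot J=\eta$ and $\int|J|\le\mathcal W(f)+o(1)$. Choose $U$ so that $\mu_U\propto w:=(|J|^2+\varepsilon^2)^{1/2}$. Then

$$\operatorname{Cov}(f,u)^2=\Big(\int J\cdot\nabla u\Big)^2\le\Big(\int w\Big)^2\int|\nabla u|^2d\mu_U .$$

We conclude by (1), letting $\varepsilon\to0$. ∎

## 3 Extensive observables in a single phase

### 3.1 A dimension-free bound on the variance reduction

The bias enters (1) only through the integral of $|\nabla u|^2$. A test function whose gradient has constant norm therefore gives a lower bound valid for every $U$. The same eikonal condition characterizes critical points in [7, Section 3.4]. Our strategy is to approximate $\phi$ by such a function, namely a multiple of the signed distance to a level set.

**Lemma 2 (Signed distance).** *Let $c$ be a value of a smooth function $\psi$, and let*

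$$\zeta(x)=\operatorname{sgn}(\psi(x)-c)\operatorname{dist}(x,\{\psi=c\}).$$

*Then $\zeta$ is 1-Lipschitz, and $|\nabla\zeta|=1$ almost everywhere on $\{\psi\ne c\}$. For every $L\ge0$, almost everywhere,*

$$|L\nabla\zeta-\nabla\psi|\le\big||\nabla\psi|-L\big|+2H(\psi)|\zeta|.\tag{4}$$

*Proof.* We lift all functions to $\mathbb R^n$. A segment whose endpoints give $\zeta$ opposite signs meets the level set, so $\zeta$ is 1-Lipschitz. On the level set, both $\nabla\zeta$ and $\nabla\psi$ vanish almost everywhere.

Let $x$ be a point of differentiability of $\zeta$ with $\psi(x)>c$; the other sign is symmetric. Let $y$ be a nearest point of the level set, and let $e=(x-y)/|x-y|$. Since $\zeta$ decreases at unit rate from $x$ to $y$, we have $\nabla\zeta(x)=e$. The point $y$ minimizes $\psi$ on the closed ball with center $x$ and radius $\zeta(x)$, so $\nabla\psi(y)=|\nabla\psi(y)|e$. Consequently

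$$|Le-\nabla\psi(x)|\le\big|L-|\nabla\psi(y)|\big|+H(\psi)\zeta(x)\le\big|L-|\nabla\psi(x)|\big|+2H(\psi)\zeta(x).\qquad∎$$

**Theorem 3 (Largest variance reduction).** *For every smooth $\psi$,*

$$2\operatorname{Var}|\nabla\phi|\;\le\;\sigma_f^2[0]-\sigma_f^*\;\le\;2\Big(\|\nabla\phi-\nabla\psi\|+\frac{4H(\psi)}{\sqrt R}\Big)^2.\tag{5}$$

*In particular, no biasing potential lowers the asymptotic variance by more than $32H(\phi)^2/R$.*

*Proof.* By (2), $\mathcal W(f)\le\mathbb E|\nabla\phi|$. With Lemma 1, this gives the first inequality.

For the second, by density in $C^2$ we may assume that $\psi$ is a nonconstant trigonometric polynomial, so that its level sets have measure zero. Apply Lemma 2 with $c$ a median of $\psi$ and $L=\mathbb E|\nabla\psi|$. Since $0$ is a median of $\zeta$, we have $(\mathbb E\zeta)^2\le\operatorname{Var}\zeta\le1/R$, and so $\|\zeta\|^2\le2/R$. The function $|\nabla\psi|$ is $H(\psi)$-Lipschitz, so its variance is at most $H(\psi)^2/R$. By (4), the function $u=L\zeta$ satisfies

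$$\|\nabla u-\nabla\psi\|\le(1+2\sqrt2)H(\psi)/\sqrt R\le4H(\psi)/\sqrt R.$$

As $|\nabla u|=L$ almost everywhere, (1) and (2) give, for every $U$,

$$\tfrac12\sigma_f^2[U]\ge2\,\mathbb E[\nabla\phi\cdot\nabla u]-\|\nabla u\|^2=\tfrac12\sigma_f^2[0]-\|\nabla\phi-\nabla u\|^2 .$$

The triangle inequality concludes the proof. ∎

The use of the Hessian to control the fluctuations of $|\nabla\psi|$ is reminiscent of Chatterjee's second-order Poincaré inequalities [8], where it serves to prove normal approximation.

### 3.2 Independent particles

Consider $N$ particles $x_i\in\mathbb T^d$, with

$$V(x)=\beta\sum_{i=1}^Nv(x_i),\qquad f(x)=\sum_{i=1}^Ng(x_i).\tag{6}$$

Then $\mu=\rho^{\otimes N}$ with $\rho\propto e^{-\beta v}$. Let $\lambda$ and $\varphi$ denote $R$ and $\phi$ for a single particle, and set $a=\int|\nabla\varphi|^2d\rho$.

**Corollary 4.** *In the setting (6),*

$$1-r\le\frac{16H(\varphi)^2}{\lambda aN},\qquad\liminf_{N\to\infty}N(1-r)\ge\frac{\operatorname{Var}_\rho(|\nabla\varphi|^2)}{4a^2}>0.$$

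*Proof.* We have $\phi=\sum_i\varphi(x_i)$, so that $\sigma_f^2[0]=2Na$ and $H(\phi)=H(\varphi)$. Also $R=\lambda$ by tensorization. The first bound thus follows from (5).

By the central limit theorem, $|\nabla\phi|-\sqrt{Na}$ converges in law to a Gaussian with variance $\operatorname{Var}_\rho(|\nabla\varphi|^2)/4a$. The variance is lower semicontinuous under convergence in law, so (5) gives the second bound. Its right-hand side is positive because $\nabla\varphi$ vanishes somewhere, but not everywhere. ∎

**Example 5.** For $V=0$ and $f=\sum_i\sin x_i$, we have $\varphi=\sin$, $\lambda=H(\varphi)=1$ and $a=1/2$. Thus $\sigma_f^2[0]=N$, while $\sigma_f^2[U]\ge N-32$ for all $U$. The ratio $0.811$ observed in [7] for $N=1,2$ does not persist.

### 3.3 Interacting systems

With interactions, $\phi$ is no longer explicit, and we use the freedom in the choice of $\psi$. The first case below includes smooth mean-field pair interactions and interactions on graphs of bounded degree. The second includes finite-range interactions on $\mathbb Z^D$.

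**Theorem 6 (No gain in the thermodynamic limit).** *Let $n\ge2$ and $K,D\ge1$.*

*(i) Suppose that $H(f)\le1$ and that, at every point and for every $j$,*

$$|\partial_jf|\le1,\qquad\sum_k|\partial_{jk}V|\le K,\qquad\sum_{k,l}|\partial_{jkl}V|\le K.$$

*Then*

$$\sigma_f^2[0]-\sigma_f^*\le2\big(R^{-1}+4R^{-1/2}\big)^2\,n^{2K/(2K+R)}.$$

*(ii) Suppose that $\{1,\dots,n\}$ carries a metric $\mathsf d$ whose balls of radius $s$ have at most $K(1+s)^D$ points, and that $|\partial_{jk}V|\le K\mathbf 1_{\mathsf d(j,k)\le K}$. Suppose that $f=\sum_{i=1}^nf_i$, where $f_i$ depends only on the $x_j$ with $\mathsf d(i,j)\le K$, and where $f_i$ and its partial derivatives of order at most two are bounded by $1$. Then, with $C=C(K,D)$,*

$$\sigma_f^2[0]-\sigma_f^*\le\frac CR\Big(1+\frac{\log n}R\Big)^{4D+2}.$$

*In both cases, $r\to1$ along any sequence of systems with $n\to\infty$ and $K,D$ fixed, provided that $R$ and $\operatorname{Var}(f)/n$ are bounded away from zero.*

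*Proof.* Let $P_t=e^{t\mathcal L_0}$, and apply Theorem 3 with $\psi=\int_0^TP_t(f-I)\,dt$. Since $\phi-\psi=P_T\phi$, the spectral theorem gives

$$\|\nabla\phi-\nabla\psi\|\le R^{-1}e^{-RT}\|\nabla f\|.$$

In case (i), $\|\nabla f\|\le\sqrt n$, and Lemma 14 gives $H(\psi)\le e^{2KT}$. We choose $T$ such that $e^{(2K+R)T}=\sqrt n$. In case (ii), $\|\nabla f\|\le C\sqrt n$, and Lemma 14 gives $H(\psi)\le C(1+T)^{2D+1}$. We choose $T=(\log n)/(2R)$. This proves the two bounds.

Finally, taking $u=f$ in (1) gives $\sigma_f^2[0]\ge2(\operatorname{Var}f)^2/\|\nabla f\|^2\ge cn$, while both bounds are $o(n)$. ∎

In case (ii), the same proof gives $r\to1$ if one only assumes $R\ge n^{-\alpha}$ for some $\alpha<1/(4D+3)$.

## 4 Metastable particles at low temperature

We return to (6), for which $\tau[0]$ does not depend on $N$. Biasing removes the metastability of one particle, but by Corollary 4 it is useless for very many particles. In this section we locate the transition.

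### 4.1 A bound independent of the barriers

**Lemma 7.** *If $\mu$ is a product measure on $(\mathbb T^d)^N$, then every bounded measurable $f$ satisfies*

$$\mathcal W(f)^2\le\frac{\pi^2d}4\sqrt N\operatorname{Var}f .$$

*Proof.* The diameter of $\mathbb T^d$ is $\pi\sqrt d$. By the Efron–Stein inequality, a function that is 1-Lipschitz for the metric $\sum_i|x_i-y_i|$ has variance at most $\pi^2dN/4$. Duality for this metric provides a coupling $\gamma$ as in (3) with

$$\int\sum_i|x_i-y_i|\,d\gamma\le\frac\pi2\sqrt{dN\operatorname{Var}f}.$$

The mass of $\gamma$ is at most $\frac12\sqrt{\operatorname{Var}f}$, and $|x-y|^2\le\pi\sqrt d\sum_i|x_i-y_i|$. The Cauchy–Schwarz inequality gives the result. ∎

Thus $\tau^*=O(\sqrt N)$, however high the barriers are.

### 4.2 Threshold and exact asymptotics

**Assumption 8.** *The potential $v$ is a Morse function with exactly two local minimum points $z_\pm$. Moreover $v(z_\pm)=0$ and $g(z_+)\neq g(z_-)$.*

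Let $E_*$ be the infimum of $\max v$ over the paths from $z_-$ to $z_+$. Every point can be joined to $z_+$ or $z_-$ by a path along which $v$ strictly decreases. Hence, for $0\le E<E_*$, the set $\{v\le E\}$ has exactly two components $A_\pm(E)\ni z_\pm$. If $E>0$, they are the closures of the two components of $\{v<E\}$. The *width of the barrier* at level $E$ is

$$\ell(E)=\operatorname{dist}\big(A_+(E),A_-(E)\big)>0.$$

It is right-continuous by compactness. By Laplace's method, $\rho$ converges to $p\delta_{z_+}+(1-p)\delta_{z_-}$ as $\beta\to\infty$, for some $p\in(0,1)$.

**Theorem 9 (Sharp threshold).** *Suppose that Assumption 8 holds, and let $N,\beta\to\infty$ with $(\log N)/(2\beta)\to E\in[0,\infty]$. Then $\tau[0]=e^{\beta(E_*+o(1))}$, and:*

*(i) if $E>E_*$, then $r\to1$;*

*(ii) if $E<E_*$, then $r\to0$ and*

$$\tau^*\sim\frac{\sqrt2\,\Gamma(5/4)^2}{\pi}\;\ell(E)^2\sqrt{p(1-p)N}.\tag{7}$$

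Formula (7) has a simple interpretation. To reverse a typical fluctuation of $f$, about $\sqrt N$ particles must change wells. A typical configuration has many more particles than this in every region where $v<E$. There, mass can be transported almost for free, by moving many particles a little. Only the gap between $A_+(E)$ and $A_-(E)$ is costly.

*Proof.* Lemma 15 gives the estimate of $\tau[0]=a/\operatorname{Var}_\rho g$. Together with Corollary 4, it also gives $1-r\le e^{2\beta(E_*+o(1))}/N$, which proves (i). We now assume $E<E_*$.

**Step 1: reduction to an occupation number.** Fix $E_1\in(E,E_*)$ and a Borel partition $\mathbb T^d=\Omega_+\cup\Omega_-$ with $A_\pm(E_1)\subset\Omega_\pm$. Set

$$Y(x)=\#\{i:x_i\in\Omega_+\}-N\rho(\Omega_+),\qquad b=\sqrt{p(1-p)N}.$$

Then $Y/b$ is bounded in $L^2$ and converges in law to a standard Gaussian $\mathsf Z$. The function $f-(g(z_+)-g(z_-))Y$ has variance $o(N)$, so by Lemma 7 its seminorm $\mathcal W$ is $o(N^{3/4})$. We also have $\mathbb E|\mathsf Z|^{3/2}=2^{3/4}\Gamma(5/4)/\sqrt\pi$. By Lemma 1, formula (7) therefore reduces to

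$$b^{-3/2}\,\mathcal W(Y)\to\ell(E)\,\mathbb E|\mathsf Z|^{3/2}/\sqrt2.\tag{8}$$

**Step 2: lower bound.** Fix $E'\in(E,E_1)$, and let $B(x)=\#\{i:v(x_i)>E'\}$. Then

$$\mathbb EB\le CN\beta^{d/2}e^{-\beta E'}=o(\sqrt N).$$

Given $x$ and $x'$, at least $|Y(x)-Y(x')|-B(x)-B(x')$ particles lie in $A_+(E')$ in one configuration and in $A_-(E')$ in the other. The function $\theta(y)=\operatorname{sgn}(y)\sqrt{|y|/2}$ satisfies $|\theta(y)-\theta(y')|\le\sqrt{|y-y'|}$. It follows that

$$\theta(Y(x))-\theta(Y(x'))\le\frac{|x-x'|}{\ell(E')}+\sqrt{B(x)}+\sqrt{B(x')}.$$

Integrating against an optimal coupling of $Y_+\mu$ and $Y_-\mu$ gives

$$\frac{\mathbb E|Y|^{3/2}}{\sqrt2}\le\frac{\mathcal W(Y)}{\ell(E')}+\mathbb E\big[|Y|\sqrt B\big].$$

The last term is $o(N^{3/4})$ by the Cauchy–Schwarz inequality. Passing to the limit and then letting $E'\downarrow E$ gives the lower bound in (8).

**Step 3: upper bound.** Let $u$ be a maximizer in the definition of $\mathcal W(Y)$, and set $w_N(z)=b^{-1/2}\,\mathbb E[u\mid Y=bz]$. We extend $w_N$ by linear interpolation, and by constants outside the range of $Y/b$. Adding a constant to $u$, we may assume $w_N(0)=0$.

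By Lemma 16, the functions $w_N$ are uniformly $\frac12$-Hölder, and every locally uniform limit $w$ satisfies $|w(z)-w(z')|\le\ell(E)\sqrt{|z-z'|}$. Since $|zw_N(z)|\le C|z|^{3/2}$, along any convergent subsequence we have

$$b^{-3/2}\mathcal W(Y)=\mathbb E\Big[\frac Yb\,w_N\Big(\frac Yb\Big)\Big]\to\mathbb E\big[\mathsf Z_+\big(w(\mathsf Z)-w(-\mathsf Z)\big)\big]\le\ell(E)\frac{\mathbb E|\mathsf Z|^{3/2}}{\sqrt2}.$$

By the Arzelà–Ascoli theorem, this proves (8). Finally, $r=\tau^*/\tau[0]=e^{\beta(E-E_*+o(1))}\to0$. ∎

### 4.3 One-body and many-body biasing potentials

Although the particles are independent, a good bias must couple them.

**Proposition 10.** *In the setting of Theorem 9, suppose that $2E<E_*$. There is $c>0$ such that, eventually, every bias of the form $U(x)=\sum_iU_1(x_i)$ satisfies $\tau[U]\ge cN/\log N$. Here $U_1$ may depend on $N$ and $\beta$.*

*Proof.* Fix $2E<E'<E''<E_*$. Let $h$ be smooth, equal to $1$ on $A_+(E'')$ and to $0$ on $A_-(E'')$. Let $\chi=\cos\alpha$, where $\alpha$ is smooth, equal to $0$ on $\{v\le E'\}$ and to $\pi/2$ on $\{v\ge E''\}$. Then

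$$\chi\nabla h=0,\qquad|\nabla h|^2+|\nabla\chi|^2\le C(1-\chi^2).$$

Write $\mu_U=\nu^{\otimes N}$, $\varepsilon=\int(1-\chi^2)\,d\nu$ and $S=\sum_i(h(x_i)-\rho(h))$. We have $|\operatorname{Cov}(f,S)|\ge cN$ and $\int|\nabla S|^2d\mu_U\le CN\varepsilon$. Hence $\tau[U]\ge c/\varepsilon$ by (1). This suffices when $\varepsilon\le2(\log N)/(N-1)$.

Otherwise, take $u=\tanh(S/\sqrt N)\prod_i\chi(x_i)$. Since $N\rho(v>E')\to0$, the product equals $1$ with $\mu$-probability tending to one. The central limit theorem then gives $|\operatorname{Cov}(f,u)|\ge c\sqrt N$. As $\chi\nabla h=0$, only the product contributes to $\nabla u$, and

$$\int|\nabla u|^2d\mu_U\le CN\varepsilon(1-\varepsilon)^{N-1}\le C/N .$$

Hence $\tau[U]\ge cN$ in this case. ∎

When $d=1$, the order $\sqrt N$ is attained by a mixture of product measures, in the spirit of expanded ensembles [15]. The bias is given by a one-dimensional integral, and no Poisson equation needs to be solved.

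**Proposition 11.** *In the setting (6) with $d=1$, define $U$ by*

$$\mu_U=\int_0^1\rho_s^{\otimes N}ds,\qquad\rho_s=(1-\varepsilon_s)\rho+\frac{\varepsilon_s}{2\pi},\qquad\varepsilon_s=\frac{s^2}{\sqrt N}.$$

*Then $\sigma_f^2[U]\le72\pi^2\|g-\rho(g)\|_\infty^2\,N^{3/2}$ for all $v$, $\beta$, $g$ and $N$.*

*Proof.* We may assume $\|g-\rho(g)\|_\infty=1$. Let $Q$ be a primitive of $\rho-1/(2\pi)$ with $|Q|\le1$. The velocity field $b_s=\dot\varepsilon_sQ/\rho_s$ satisfies $\partial_s\rho_s+(\rho_sb_s)'=0$ and

$$\int b_s^2\,d\rho_s\le4\pi^2\dot\varepsilon_s^2/\varepsilon_s=16\pi^2/\sqrt N.$$

Start from $\xi_0\sim\mu$ and move each coordinate along this field, so that $\xi_s\sim\rho_s^{\otimes N}$. Let $F=f(\xi_0)-I$. The conditional expectation of $F^2$ given any one coordinate of $\xi_0$ is at most $N$. Therefore $\mathbb E[F^2|\dot\xi_s|^2]\le16\pi^2N^{3/2}$.

For $s\ge1/2$ and any smooth $h$ on $\mathbb T$,

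$$\operatorname{Var}_{\rho_s}h\le\frac1{16}\Big(\int|h'|\,dx\Big)^2\le\pi^2\sqrt N\int|h'|^2d\rho_s,$$

and this Poincaré inequality tensorizes. Given a smooth $u$, let $\mathcal E=\int|\nabla u|^2d\mu_U$, and choose $s\in[1/2,1]$ with $\mathbb E|\nabla u(\xi_s)|^2\le2\mathcal E$. By the Cauchy–Schwarz inequality,

$$|\operatorname{Cov}(f,u)|=\Big|\mathbb E[Fu(\xi_s)]-\int_0^s\mathbb E[F\,\nabla u(\xi_t)\cdot\dot\xi_t]\,dt\Big|\le(\sqrt2+4)\,\pi N^{3/4}\sqrt{\mathcal E}.$$

We conclude by (1). ∎

## 5 The variance reduction across a phase transition

We now examine what happens when the Poincaré constant degenerates for collective reasons. On $(\mathbb T^d)^N$, consider the Curie–Weiss model

$$V(x)=\sum_{i=1}^Nv(x_i)-\frac{\kappa}{2N}f(x)^2,\qquad f(x)=\sum_{i=1}^Ng(x_i),$$

with coupling $\kappa>0$. In this section $\rho_h$ denotes the probability measure proportional to $e^{-v+hg}$, and $\Lambda(h)=\log\int e^{hg}d\rho_0$.

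**Assumption 12.** *The function $\Lambda$ is even, $\Lambda''(0)=1$, $\Lambda^{(4)}(0)<0$, and $\Lambda'(h)/h$ is strictly decreasing on $(0,\infty)$.*

An example is $d=1$, $v=0$ and $g=\sqrt2\sin$. Indeed, then $e^{\Lambda(h)}=\prod_k(1+2h^2/j_k^2)$, where the $j_k$ are the positive zeros of the Bessel function $J_0$.

**Theorem 13.** *Suppose that Assumption 12 holds, and let $N\to\infty$ with $\kappa$ fixed.*

*(i) If $\kappa<1$, then $r\to1$.*

*(ii) If $\kappa=1$, then*

$$r\to\frac{8\sqrt2}{\pi-2\log(1+\sqrt2)}\,\frac{\Gamma(3/4)^2}{\Gamma(1/4)^2}=0.9373\ldots$$

*(iii) If $\kappa>1$, then $r\to0$ exponentially fast, and*

$$\tau^*\sim\frac N4W_2(\rho_{h_*},\rho_{-h_*})^2,$$

*where $h_*$ is the positive solution of $h=\kappa\Lambda'(h)$.*

*Proof.* We use the Hubbard–Stratonovich representation, as in [3, 11]. Let $(h,X)$ have density proportional to

$$\exp\Big(-\frac{Nh^2}{2\kappa}+hf(x)-\sum_iv(x_i)\Big).$$

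Then $X\sim\mu$, and $h$ has density proportional to $e^{-NG}$, where $G(h)=h^2/(2\kappa)-\Lambda(h)$. Given $h$, the law of $X$ is $\rho_h^{\otimes N}$. Moreover $\mathbb E[h\mid X]=\kappa f(X)/N$. Hence $I=0$ and

$$\operatorname{Cov}(f,u)=\frac N\kappa\,\mathbb E[h\,m_u(h)],\qquad m_u(h)=\int u\,d\rho_h^{\otimes N}.\tag{9}$$

**Step 1: a covariance formula for $\kappa\le1$.** Let $\varphi_h$ be the one-particle Poisson solution for the measure $\rho_h$ and the observable $g$. Set $\Phi_h=\sum_i\varphi_h(x_i)$ and $a=\int|\nabla\varphi_0|^2d\rho_0$. The derivative $m_u'(h)$ is the covariance of $f$ and $u$ under $\rho_h^{\otimes N}$. By (2), it equals $\int\nabla\Phi_h\cdot\nabla u\,d\rho_h^{\otimes N}$. Integrating by parts in (9), we obtain

$$\operatorname{Cov}(f,u)=\frac N\kappa\,\mathbb E\big[\omega_N(h)\,\nabla\Phi_h\cdot\nabla u\big],\qquad\omega_N(h)=e^{NG(h)}\int_h^\infty ye^{-NG(y)}dy.$$

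The function $\omega_N$ is even and positive. Since $G'(h)/h$ is positive and increasing for $h>0$, we have $\omega_N(h)\le h/(NG'(h))$ there. Thus $\omega_N'=NG'\omega_N-h\le0$ on $(0,\infty)$, and $\omega_N\le\omega_N(0)$.

Near zero, $G(h)\sim c_0h^q$ with $c_0>0$, where $q=2$ if $\kappa<1$ and $q=4$ if $\kappa=1$. Moreover $G(h)\ge c\min(h^q,h^2)$ everywhere. Let $\varepsilon=(c_0N)^{-1/q}$. By dominated convergence, $h/\varepsilon$ converges in law to a variable $S$ with density proportional to $e^{-s^q}$. For the same reason, the functions $s\mapsto\varepsilon^{-2}\omega_N(\varepsilon s)$ converge locally uniformly to

$$\omega(s)=e^{s^q}\int_s^\infty ye^{-y^q}dy.$$

They are uniformly bounded, since they are maximal at zero.

The map $h\mapsto\varphi_h$ is continuous in $C^1$. Comparing the Poincaré constants of $\rho_h$ and $\rho_0$ gives $\int|\nabla\varphi_h|^2d\rho_h\le Ce^{C|h|}$. Therefore $\mathbb E|\nabla\Phi_h-\nabla\Phi_0|^2=o(N)$. Set

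$$\xi=\nabla\Phi_0/\sqrt{Na},\qquad b_N=N^{3/2}\varepsilon^2\sqrt a/\kappa .$$

The field $\xi$ is uniformly bounded, and $|\xi|\to1$ in probability. We have shown that, uniformly in $u$,

$$b_N^{-1}\operatorname{Cov}(f,u)=\mathbb E\big[\omega(h/\varepsilon)\,\xi\cdot\nabla u\big]+o(1)\|\nabla u\|.\tag{10}$$

**Step 2: the optimal variance.** By (10), $\mathcal W(f)/b_N\le\mathbb E\omega(S)+o(1)$. For the converse, let $\zeta$ be the signed distance to $\{\Phi_0=0\}$.

A displacement of length $\delta\sqrt N$ along $\pm\nabla\Phi_0(x)$ changes $\Phi_0$, in the corresponding direction, by at least

$$N\big(\delta\sqrt a\,|\xi(x)|-\delta^2H(\varphi_0)/2\big).$$

Since $\Phi_0/N\to0$ in probability, for each small $\delta>0$ we have $|\zeta|\le\delta\sqrt N$ with probability tending to one. Also $|\zeta|\le\pi\sqrt{dN}$, so $\|\zeta\|=o(\sqrt N)$. Lemma 2 with $L=\sqrt{Na}$ now gives $\|\nabla\zeta-\xi\|\to0$. Taking $u=\zeta$ in (10) and using Lemma 1, we obtain

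$$\sigma_f^*\sim2b_N^2\,\big(\mathbb E\omega(S)\big)^2.\tag{11}$$

**Step 3: the unbiased variance.** By (1) and (10),

$$\sigma_f^2[0]\le2b_N^2\big(\mathbb E[\omega(S)^2]+o(1)\big).\tag{12}$$

If $q=2$, then $\omega\equiv1/2$, and (i) follows from (11) and (12).

Let $q=4$. Given $h$, the variable $\Phi_0$ has variance $O(N)$ and mean $N(ah+O(h^2))$, because $\operatorname{Cov}_{\rho_0}(g,\varphi_0)=a$. As $N\varepsilon\gg\sqrt N$, the difference $\Phi_0/(Na\varepsilon)-h/\varepsilon$ tends to zero in probability. The field $\omega(\Phi_0/(Na\varepsilon))\,\xi$ is a gradient. Using it as $\nabla u$ in (1) and (10) shows that (12) is asymptotically an equality. Thus

$$r\to(\mathbb E\omega(S))^2/\mathbb E[\omega(S)^2].$$

Integration by parts gives $\mathbb E\omega(S)=\mathbb ES^2=\Gamma(3/4)/\Gamma(1/4)$. Furthermore $\omega(s)=\frac{\sqrt\pi}4e^{s^4}\operatorname{erfc}(s^2)$, and polar coordinates give, for $x\ge0$,

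$$\operatorname{erfc}(x)^2=\frac4\pi\int_1^\infty\frac{e^{-x^2(1+y^2)}}{1+y^2}\,dy.$$

Consequently

$$\mathbb E[\omega(S)^2]=\frac14\int_1^\infty\frac{dy}{\sqrt y\,(1+y^2)}=\frac{\pi-2\log(1+\sqrt2)}{8\sqrt2},$$

which proves (ii).

**Step 4: the case $\kappa>1$.** The minimizers of $G$ are now $\pm h_*$. The law of $h$ converges to $\frac12(\delta_{h_*}+\delta_{-h_*})$, and $\operatorname{Var}f\sim(Nh_*/\kappa)^2$. For 1-Lipschitz $u$, coupling the particles one by one gives $|m_u(h)-m_u(-h)|\le\sqrt NW_2(\rho_h,\rho_{-h})$. By (9),

$$\mathcal W(f)\le N^{3/2}\Big(\frac{h_*}{2\kappa}W_2(\rho_{h_*},\rho_{-h_*})+o(1)\Big).$$

By the law of large numbers, this bound is asymptotically attained by the 1-Lipschitz function $u(x)=\sqrt N\,W_2\big(\frac1N\sum_i\delta_{x_i},\rho_{-h_*}\big)$. This gives the asymptotics of $\tau^*$.

Finally, let $u$ be $f/N$ truncated at $\pm h_*/(2\kappa)$. Then $\operatorname{Cov}(f,u)\ge cN$. Laplace's method for $h$, and Hoeffding's inequality given $h$, show that $\mu(|f|\le Nh_*/(2\kappa))\le e^{-cN}$ for large $N$. So $\|\nabla u\|^2$ is exponentially small, and $\tau[0]$ is exponentially large by (1). ∎

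## 6 Conclusions and perspectives

For extensive observables of the large systems considered here, a uniform spectral gap makes the unbiased dynamics asymptotically optimal among all biased ones. This holds even though we charge nothing for computing the bias or for the stiffness it creates. For independent double-well particles, biasing pays off when the correlation time exceeds $\sqrt N$, up to subexponential factors. In Curie–Weiss models it gives an exponential gain when two phases coexist, but it does not cure critical slowing down.

Several questions remain open. We have not described the window $E=E_*$ in Theorem 9. We do not know whether the logarithms in Theorem 6(ii) can be removed, or whether the exponent in Theorem 6(i) can be improved. It would also be interesting to determine whether optimal biasing changes the dynamic exponent of critical lattice models in low dimension.

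## Appendix A. Technical auxiliary results

The first lemma relies on the classical argument for finite speed of propagation; see for instance [12].

**Lemma 14 (Growth of the Hessian).** *In case (i) of Theorem 6, $H(P_tf)\le2e^{2Kt}$. In case (ii), $H(P_tf)\le C(1+t)^{2D}$ with $C=C(K,D)$.*

*Proof.* We use repeatedly that the operator norm of a symmetric matrix is at most its largest absolute row sum. If $F_t=P_tF$, then Duhamel's formula gives, for $0\le t_0\le t$,

$$\partial_jF_t=P_{t-t_0}\partial_jF_{t_0}-\int_{t_0}^tP_{t-s}\Big(\sum_l\partial_{jl}V\,\partial_lF_s\Big)ds.\tag{13}$$

**Case (i).** Take $F=f$. By (13) and Gronwall's lemma, $\max_j\|\partial_jF_t\|_\infty\le e^{Kt}$. Differentiating the equation for $F_t$ twice gives

$$(\partial_t-\mathcal L_0)\nabla^2F_t=-\nabla^2V\,\nabla^2F_t-\nabla^2F_t\,\nabla^2V-\sum_l\partial_lF_t\;\partial_l\nabla^2V.$$

Hence

$$H(F_t)\le1+\int_0^t\big(2KH(F_s)+Ke^{Ks}\big)ds,$$

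which implies $H(F_t)\le2e^{2Kt}-e^{Kt}$.

**Case (ii).** Since $\nabla^2V\ge-C$, the gradient bound and the reverse Poincaré inequality [2, Theorem 4.7.2] give, for $0<s\le1$ and smooth $w$,

$$|\nabla P_sw|\le C\|\nabla w\|_\infty,\qquad|\nabla P_sw|\le Cs^{-1/2}\|w\|_\infty.\tag{14}$$

Take $F=f_i$. Applying Gronwall's lemma to $\max_je^{\mathsf d(i,j)}\|\partial_jF_t\|_\infty$ in (13) gives $\|\partial_jF_t\|_\infty\le Ce^{C_0t-\mathsf d(i,j)}$. For $t\ge1$, (14) with $w=F_{t-1}$ gives $|\nabla F_t|\le C$. Thus

$$\|\partial_jF_t\|_\infty\le Ce_t(i,j),\qquad e_t(i,j):=\min\{1,e^{C_0t-\mathsf d(i,j)}\}.$$

Now take the gradient of (13) with $t_0=(t-1)_+$. We apply the second bound in (14) to each term, except to the initial term when $t<1$, for which we use the first bound. This yields $|\nabla\partial_jF_t|\le Ce_t(i,j)$. By symmetry of the Hessian,

$$|\partial_{jk}P_tf_i|\le C\sqrt{e_t(i,j)\,e_t(i,k)}.$$

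Summing over $k$ and then over $i$, the growth condition on balls bounds each row sum of $\nabla^2P_tf$ by $C(1+t)^{2D}$. ∎

**Lemma 15 (One particle at low temperature).** *Under Assumption 8, as $\beta\to\infty$,*

$$\lambda=e^{-\beta(E_*+o(1))},\qquad a=e^{\beta(E_*+o(1))},\qquad H(\varphi)\le e^{\beta(E_*+o(1))}.$$

*Proof.* Let $M(x,y)$ be the infimum of $\max v$ over the paths from $x$ to $y$. For a smooth potential with minimum $0$ on a compact connected manifold, Holley, Kusuoka and Stroock [13] proved that

$$\beta^{-1}\log\lambda\to-\max_{x,y}\big(M(x,y)-v(x)-v(y)\big).$$

Here $M(x,y)\le\max\{v(x),v(y),E_*\}$ and $M(z_-,z_+)=E_*$, so the maximum equals $E_*$.

We have $a\le\lambda^{-1}\operatorname{Var}_\rho g$. For $0<E'<E_*$, test (1) with a fixed smooth function equal to $1$ on $A_+(E')$ and to $0$ on $A_-(E')$. This gives $a\ge c\beta^{-d/2}e^{\beta E'}$, and the second claim follows.

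Let $P_t$ be the one-particle semigroup and $g_0=g-\rho(g)$. On the time interval $[0,1]$, the Girsanov density of the process with respect to the driftless one is

$$\exp\Big(-\frac\beta2\big(v(X_1)-v(X_0)\big)+\int_0^1\Big(\frac\beta2\Delta v-\frac{\beta^2}4|\nabla v|^2\Big)(X_t)\,dt\Big)\le e^{C\beta}.$$

So the kernel of $P_1$ with respect to $\rho$ is at most $e^{C\beta}$, and for $t\ge1$,

$$\|P_tg_0\|_\infty\le C\min\{1,e^{C\beta-\lambda(t-1)}\}.$$

Integrating in time gives $\|\varphi\|_\infty\le C(1+\beta/\lambda)$. After lengths are multiplied by $\beta$, the equation $\Delta\varphi-\beta\nabla v\cdot\nabla\varphi=-g_0$ has coefficients bounded in $C^1$. Interior Schauder estimates then give $H(\varphi)\le C\beta^2(1+\|\varphi\|_\infty)$. ∎

**Lemma 16 (Cost of changing the occupation number).** *In the setting of Theorem 9(ii), let $\mu^k$ be $\mu$ conditioned on having $k$ particles in $\Omega_+$. Then $W_2(\mu^k,\mu^{k'})\le\pi\sqrt{d\,|k-k'|}$. Moreover, for fixed $M>0$ and $\ell'>\ell(E)$,*

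$$W_2(\mu^k,\mu^{k'})\le\ell'\sqrt{|k-k'|}+o(N^{1/4}),$$

*uniformly over $k,k'$ within $M\sqrt N$ of $N\rho(\Omega_+)$.*

*Proof.* Let $\rho_\pm$ be $\rho$ conditioned on $\Omega_\pm$, and let $\operatorname{Sym}$ denote averaging over permutations of the particles. Then $\mu^k=\operatorname{Sym}(\rho_+^{\otimes k}\otimes\rho_-^{\otimes(N-k)})$. The first bound follows by resampling $|k-k'|$ particles.

If $E=0$, set $y_\pm=z_\pm$. If $E>0$, choose $y_\pm$ in the component of $\{v<E\}$ containing $z_\pm$, with $|y_+-y_-|\le\ell'$. We claim that, uniformly in $\varepsilon\le CN^{-1/2}$,

$$W_2^2\big(\rho_\pm,(1-\varepsilon)\rho_\pm+\varepsilon\delta_{y_\pm}\big)\le\varepsilon\cdot o(1).\tag{15}$$

For $E=0$, this holds because $\rho_\pm\to\delta_{z_\pm}$. For $E>0$, join $z_+$ to $y_+$ by a polygonal path in $\{v<E\}$. For small $\delta>0$, place balls $B_0,\dots,B_J$ of radius $\delta$ along this path, with $J\le C/\delta$. The first is centered at $z_+$, the last at $y_+$, and consecutive centers are at distance at most $\delta$. Their closures lie in $\{v<E\}\cap\Omega_+$, so $\sqrt N\rho_+(B_j)\to\infty$.

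Let $\nu_j$ be $\rho_+$ conditioned on $B_j$. Eventually $\varepsilon\rho_++\varepsilon\sum_j\nu_j\le\rho_+$. We may therefore simultaneously transport a mass $\varepsilon$ along each arrow of the chain

$$\rho_+\to\nu_0\to\nu_1\to\dots\to\nu_J\to\delta_{y_+},$$

leaving the remaining mass in place. The resulting measure is $(1-\varepsilon)\rho_++\varepsilon\delta_{y_+}$, and the quadratic cost is at most $\varepsilon(o(1)+C\delta)$. As $\delta$ is arbitrary, (15) follows. The same argument applies to $\rho_-$.

Now let $m=k-k'>0$, and set

$$\nu^\pm=\operatorname{Sym}\big(\rho_+^{\otimes k'}\otimes\delta_{y_\pm}^{\otimes m}\otimes\rho_-^{\otimes(N-k)}\big).$$

Apply (15) with $\varepsilon=m/k$, independently to each of the $k$ particles of $\mu^k$ that lie in $\Omega_+$. The quadratic cost is $o(m)=o(\sqrt N)$. The number of particles placed at $y_+$ is binomial, and it differs from $m$ by at most $\sqrt m$ on average. Relocating that many particles produces $\nu^+$, at quadratic cost at most $\pi^2d\sqrt m$. Thus $W_2(\mu^k,\nu^+)=o(N^{1/4})$.

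In the same way $W_2(\mu^{k'},\nu^-)=o(N^{1/4})$. Since $W_2(\nu^+,\nu^-)\le\ell'\sqrt m$, the triangle inequality concludes the proof. ∎
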